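# The price of robustness in quantile-based MANOVA: A dimension-free efficiency bound for log-concave data

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based multivariate analysis of variance (QMANOVA) replaces group means by vectors of marginal quantiles. For one endpoint, the resulting loss of efficiency is well understood. For many endpoints it also depends on their joint distribution, and the efficiency can tend to zero even for uncorrelated standard normal endpoints. We show that this cannot happen for jointly log-concave data. The Pitman efficiency of both QMANOVA statistics relative to their mean-based counterparts has a positive lower bound that is free of the dimension, the covariance matrices, the group proportions and the direction of the effect. The result rests on a covariance inequality for marginal order statistics which holds for every sample size and every dimension. When only the margins are log-concave, we determine the exact order of the least efficiency.

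**Keywords:** ANOVA-Type Statistic; Factorial Designs; Log-Concavity; Marginal Quantiles; Pitman Efficiency; Poincaré Inequality

## 1 Introduction

Clinical trials, ecological surveys and psychological studies usually record several endpoints per subject. For factorial designs with unequal and possibly singular covariance matrices, Friedrich and Pauly (2018) developed mean-based tests for such data. Building on the univariate method of Ditzhaus et al. (2021), Baumeister et al. (2022) proposed a robust counterpart called QMANOVA. It inserts marginal sample quantiles into an ANOVA-type statistic (ATS) or a modified ANOVA-type statistic (MATS). In their power study, medians lose for normal data and win for heavy-tailed data, which they explain by the univariate efficiency of the median.

In one dimension the loss is limited. The median has efficiency at least $1/3$ for symmetric unimodal densities (Hodges and Lehmann, 1956) and for log-concave densities (Bobkov, 1999, Prop. 4.1). The power of QMANOVA, however, also depends on the correlations between the *signs* of the centred endpoints. These can be large when all ordinary correlations vanish. We therefore ask whether the price of robustness stays bounded as the number $d$ of endpoints grows.

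Earlier work does not settle this. Bickel (1964) showed that the generalized-variance efficiency of marginal medians can be arbitrarily small even for normal data. Multivariate Hodges–Lehmann bounds are available for other procedures, such as optimal transport rank tests, under independent components or elliptical symmetry (Deb et al., 2021). Eigenvalues of nonlinear and ordinary correlation matrices have been compared for elliptical models (Wegkamp and Zhao, 2016) and for pairwise Gaussian variables (Guo and Zhang, 2022), where explicit series expansions exist. For general dependence under a Poincaré inequality, Bobkov and Götze (2010) bound the fluctuations of the empirical distribution of the coordinates at the rate $d^{-1/3}$, up to logarithms. Our question calls for the rate $d^{-1/2}$.

The present paper provides

i) a comparison of the covariance matrices of marginal quantiles and means for all log-concave distributions, sample sizes and dimensions,

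ii) a dimension-free lower bound on the efficiency of QMANOVA in factorial designs,

iii) the exact order of the least efficiency when only the margins are log-concave, and

iv) an example showing that a Poincaré inequality alone implies neither i) nor ii).

To our knowledge, i) and ii) are new even for uncorrelated endpoints. The key step is a dimension-free bound for averages over hyperplane sections of a log-concave distribution. It uses the variational idea of Ball et al. (2003) and the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture in the preprint of Bizeul et al. (2026), which builds on a criterion of Song and Zhang. We combine this bound with the $H^{-1}$-inequality of Klartag (2009) and Barthe and Klartag (2020). If the KLS theorem is replaced by the earlier estimate of Klartag (2023), i) and ii) lose only a factor $\log(d+1)$.

Section 2 introduces the model and the notion of efficiency. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

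## 2 Motivation and Set-Up

We observe independent vectors
$$\mathbf X_{ij}=(X_{ij1},\dots,X_{ijd})'\sim\mathbb P_i,\qquad i\in\{1,\dots,k\},\ j\in\{1,\dots,n_i\},$$
with total sample size $n$. Let $\mathbf V_i$ be the covariance matrix of $\mathbb P_i$. For a fixed $p\in(0,1)$, let $q_{i\ell}$ be its marginal $p$-quantiles, $f_{i\ell}$ its marginal densities and $F_{i\ell m}$ its bivariate distribution functions.

**Assumption 1.** $n_i/n\to\kappa_i>0$ for every $i$.

**Assumption 2.** Every $\mathbb P_i$ is log-concave, i.e. it has a log-concave density on some affine subspace, and all marginal variances are positive.

Assumption 2 allows skewness, heteroscedasticity and singular covariance matrices. It covers uniform distributions on convex bodies and all affine images of independent normal, logistic, exponential or $\chi^2_3$ variables.

The pooled vector of group means has limiting covariance matrix $\mathbf V=\bigoplus_i\kappa_i^{-1}\mathbf V_i$. The pooled vector of sample quantiles is asymptotically normal with covariance matrix $\boldsymbol\Sigma=\bigoplus_i\boldsymbol\Sigma^{(i)}$, where
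$$\boldsymbol\Sigma^{(i)}_{\ell m}=\frac{F_{i\ell m}(q_{i\ell},q_{im})-p^2}{\kappa_i\,f_{i\ell}(q_{i\ell})f_{im}(q_{im})}\tag{1}$$
(Babu and Rao, 1988).

We consider hypothesis matrices $\mathbf T=\mathbf T_0\otimes\mathbf I_d$, where $\mathbf T_0\neq\mathbf 0$ is an orthogonal projection on $\mathbb R^k$. This includes main and interaction effects of crossed or nested between-subject factors. The one-way layout corresponds to $\mathbf T_0=\mathbf P_k=\mathbf I_k-\mathbf J_k/k$, where $\mathbf J_k$ is the matrix of ones.

Let $\hat{\boldsymbol\vartheta}$ be either estimator, $\boldsymbol\Gamma\in\{\boldsymbol\Sigma,\mathbf V\}$ its limiting covariance matrix and $\boldsymbol\Gamma_0$ the diagonal part of $\boldsymbol\Gamma$. Up to a scalar factor and the estimation of $\boldsymbol\Gamma$, the test statistic is $n\hat{\boldsymbol\vartheta}'\mathbf A(\boldsymbol\Gamma)\hat{\boldsymbol\vartheta}$ with
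$$\mathbf A(\boldsymbol\Gamma)=\mathbf T\quad\text{(ATS)},\qquad \mathbf A(\boldsymbol\Gamma)=\mathbf T(\mathbf T\boldsymbol\Gamma_0\mathbf T)^+\mathbf T\quad\text{(MATS)}.$$

To compare the tests, we translate the groups so that the respective null hypothesis holds. This changes neither $\boldsymbol\Sigma$ nor $\mathbf V$. We then add a shift $\sqrt{N/n}\,\boldsymbol\delta$, where $\boldsymbol\delta\in\mathbb R^{dk}$ and $\mathbf T\boldsymbol\delta\ne\mathbf 0$. With consistent covariance estimators and critical values (Baumeister et al., 2022, Sec. 3), the power tends to
$$\pi_{\boldsymbol\Gamma}(N)=P\Big((\mathbf Z+\sqrt N\boldsymbol\delta)'\mathbf A(\boldsymbol\Gamma)(\mathbf Z+\sqrt N\boldsymbol\delta)>b_\alpha\Big),\qquad\mathbf Z\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma),$$
where $b_\alpha$ is determined by $\pi_{\boldsymbol\Gamma}(0)=\alpha$. The Pitman efficiency of QMANOVA at level $\alpha$ and power $\beta$ is
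$$\operatorname{eff}=\frac{N_{\mathbf V}}{N_{\boldsymbol\Sigma}},\qquad N_{\boldsymbol\Gamma}=\inf\{N\ge0:\pi_{\boldsymbol\Gamma}(N)\ge\beta\}.$$
The ATS is compared with the ATS, and the MATS with the MATS. Throughout, $\alpha\in(0,1/4]$ and $\beta\in[1/2,1-\alpha]$.

One might hope to bound the efficiency by proving that $\boldsymbol\Sigma$ is at most a constant multiple of $\mathbf V$ in the Loewner order $\preceq$. This is false. For a standard bivariate normal vector with correlation $\rho$, the difference of the two medians has limiting variance $2\arccos\rho$, against $2(1-\rho)$ for the means. The ratio is unbounded as $\rho\to1$. The example also shows why contrasts between endpoints must be excluded.

We write $\circ$ for the entrywise product, and $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Statements about $\|\cdot\|$ hold for both norms. The positive constants $c,C$ are universal, while $c_p,C_p$ depend only on $p$. Their values may change from line to line. Finally,
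$$\omega(p)=\frac{\log^2(e/\bar p)}{\bar p},\qquad \bar p=\min\{p,1-p\}.$$

## 3 Statistical Results

### 3.1 Covariance Matrix of the Marginal Quantiles

The Loewner comparison becomes true when the constant is replaced by an entrywise multiplier.

**Theorem 3.** *Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. log-concave vectors in $\mathbb R^d$ whose covariance matrix $\mathbf V_1$ has positive diagonal. For $r\in\{1,\dots,n\}$, let $\hat{\mathbf q}$ be the vector of their marginal $r$-th order statistics. Then there is a positive semidefinite matrix $\mathbf G$ with*
$$n\operatorname{Cov}(\hat{\mathbf q})\preceq\mathbf V_1\circ\mathbf G,\qquad\max_\ell G_{\ell\ell}\le C\,\omega\Big(\frac r{n+1}\Big).$$

No relation between $n$ and $d$ is required. In particular, if $\mathbf V_1=\mathbf I_d$, the marginal sample median has variance at most $C/n$ in every direction. Applying the KLS theorem directly to $\hat{\mathbf q}$ gives only the bound $C$.

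The dependence on $r$ is optimal up to the logarithm. For the standard exponential distribution and $s=n+1-r\le(n+1)/2$, we have $n\operatorname{Var}(\hat q)=n\sum_{j=s}^nj^{-2}\ge n/(2s)$.

**Corollary 4.** *Under Assumptions 1 and 2, every diagonal matrix $\mathbf D$ satisfies*
$$\|\mathbf D\boldsymbol\Sigma\mathbf D\|\le C\omega(p)\,\|\mathbf D\mathbf V\mathbf D\|.\tag{2}$$
*Moreover, let $\mathbf X$ be log-concave with correlation matrix $\mathbf R$, and let $\mathbf B$ be the correlation matrix of the signs of $X_\ell-\operatorname{median}(X_\ell)$. Then $\|\mathbf B\|\le C\|\mathbf R\|$.*

Thus, if a log-concave vector has uncorrelated coordinates, the number of coordinates above their medians has variance at most $Cd$. This is the same order as under independence.

### 3.2 Efficiency of the Tests

Put $\gamma=2$ for the one-way layout and $\gamma=k$ for any other design.

**Theorem 5.** *Under Assumptions 1 and 2, both the ATS and the MATS satisfy*
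$$\operatorname{eff}\ge c_p/\gamma .$$
*For the ATS one can take $c_p=c/\omega(p)$.*

The bound does not depend on $d$, the distributions $\mathbb P_i$, the proportions $\kappa_i$, the direction $\boldsymbol\delta$, the level or the power. For medians in the one-way layout it is a single universal constant, whatever the number of groups.

For the median-based ATS the result extends to some heavy-tailed models. Suppose that each group is a translate of $S\mathbf Y$, where $\mathbf Y$ satisfies Assumption 2 and has marginal medians zero, and $S>0$ is independent of $\mathbf Y$ with $ES^2+ES^{-1}<\infty$. The factor $S$ multiplies (1) by $(ES^{-1})^{-2}\le ES^2$, whereas $\operatorname{Cov}(S\mathbf Y)\succeq ES^2\operatorname{Cov}(\mathbf Y)$. Hence (2) persists, and the proof for the ATS needs nothing else. This covers multivariate $t$-distributions with finite variance.

### 3.3 The Role of the Joint Distribution

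The next result shows that inspecting the endpoints one at a time cannot guarantee a bounded loss. The Poincaré constant $C_P(\mu)$ is the least number such that $\operatorname{Var}_\mu g\le C_P(\mu)E_\mu|\nabla g|^2$ for all smooth $g$. Let
$$m(d,\alpha)=\min\big\{d,\sqrt{d\log(1/\alpha)}\big\}.$$

**Theorem 6.**

i) *Suppose that Assumption 1 holds and that every univariate margin has a log-concave density. Then the ATS and the MATS satisfy $\operatorname{eff}\ge c_p/(\gamma\,m(d,\alpha))$.*

ii) *For all $d\ge2$ and $\varepsilon\in(0,1]$ there is a distribution $\mathbb P$ on $\mathbb R^d$ with uncorrelated standard normal margins such that*
$$C_P(\mathbb P)\le3+Cd\varepsilon^3,\qquad\|\mathbf B\|_{op}\ge c\,\varepsilon^2d.$$
*For two balanced groups with distribution $\mathbb P$, $\mathbf T_0=\mathbf P_2$ and $p=1/2$, both statistics satisfy $\operatorname{eff}\le C/(\varepsilon^2m(d,\alpha))$ in every direction $\boldsymbol\delta$.*

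Taking $\varepsilon=1$ shows that the least two-sample efficiency of the median under log-concave margins has exact order $1/m(d,\alpha)$. In this example every single endpoint has the usual efficiency $2/\pi$.

Taking $\varepsilon=d^{-1/3}$ gives a bounded Poincaré constant together with $\|\mathbf B\|_{op}\ge cd^{1/3}$ and, for $\alpha\le e^{-d}$, $\operatorname{eff}\le Cd^{-1/3}$. So Theorems 3 and 5 use log-concavity beyond the Poincaré inequality that it implies.

## 4 Conclusion and Outlook

For jointly log-concave data, replacing means by marginal quantiles in the ATS or the MATS costs at most a constant factor in sample size, however many endpoints there are. If only the margins are log-concave, the factor can be of order $\sqrt d$ at a fixed level and of order $d$ at very small levels.

Our constants are not explicit, so the results are not a tool for sample size planning. The best constant for the median is unknown. It cannot exceed the univariate value $1/3$. We also do not know whether the logarithm in $\omega$ is needed. Finally, Theorem 3 is non-asymptotic, whereas Theorem 5 bounds a limit taken for each fixed $d$. A comparison of the bootstrap tests when $d$ grows with $n$ would need further arguments.

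## References

Babu, G. J. and Rao, C. R. (1988). Joint asymptotic distribution of marginal quantiles and quantile functions in samples from a multivariate population. *J. Multivariate Anal.*, 27:15–23.

Ball, K., Barthe, F. and Naor, A. (2003). Entropy jumps in the presence of a spectral gap. *Duke Math. J.*, 119:41–63.

Barthe, F. and Klartag, B. (2020). Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.*, 64:1–31.

Baumeister, M., Ditzhaus, M. and Pauly, M. (2022). Quantile-based MANOVA: A new tool for inferring multivariate data in factorial designs. arXiv:2211.15484.

Bickel, P. J. (1964). On some alternative estimates for shift in the $p$-variate one sample problem. *Ann. Math. Statist.*, 35:1079–1090.

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27:1903–1921.

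Bobkov, S. G. and Götze, F. (2010). Concentration of empirical distribution functions with applications to non-i.i.d. models. *Bernoulli*, 16:1385–1414.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214:410–427.

Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

Ditzhaus, M., Fried, R. and Pauly, M. (2021). QANOVA: quantile-based permutation methods for general factorial designs. *TEST*, 30:960–979.

Friedrich, S. and Pauly, M. (2018). MATS: Inference for potentially singular and heteroscedastic MANOVA. *J. Multivariate Anal.*, 165:166–179.

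Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.*, 150:1037–1058.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.*, 27:324–335.

Klartag, B. (2009). A Berry–Esseen type inequality for convex bodies with an unconditional basis. *Probab. Theory Related Fields*, 145:1–33.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper No. 4.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28:1302–1338.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli*, 22:1184–1226.

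## A Mathematical Foundation of Theorem 3

A distribution $\mu$ on $\mathbb R^\nu$ is *isotropic* if it has mean zero and covariance matrix $\mathbf I_\nu$. We call it *regular* if it has density $e^{-U}$, where $U$ is smooth and $a\mathbf I\preceq\nabla^2U\preceq b\mathbf I$ for some $a,b>0$. We use the following known facts.

**(F1)** There is a universal $K\ge1$ such that $C_P(\mu)\le K\|\operatorname{Cov}\mu\|_{op}$ for every log-concave $\mu$ (Bizeul et al., 2026, Thm. 1.1). We apply this only in dimensions $\nu\le d$, where Klartag (2023) gives $K\le C\log(d+1)$, and $K$ enters our covariance bounds linearly. The Poincaré constant of a product is the largest constant of its factors.

**(F2)** For regular $\mu$ and $v\in C_c^\infty$, put $\mathcal Lv=-\Delta v+\langle\nabla U,\nabla v\rangle$. For locally Lipschitz $g$,
$$E[g\,\mathcal Lv]=E\langle\nabla g,\nabla v\rangle,\qquad E(\mathcal Lv)^2=E\|\nabla^2v\|_F^2+E\langle\nabla^2U\,\nabla v,\nabla v\rangle.$$
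The functions $\mathcal Lv$ are dense among the mean-zero functions in $L^2(\mu)$ (Cordero-Erausquin et al., 2004, Lemma 3).

**(F3)** Marginals of log-concave functions are log-concave (Prékopa's theorem). An isotropic log-concave real variable $\xi$ has density at most $1$ and satisfies $(E|\xi|^s)^{1/s}\le Cs$ for $s\ge1$ (Lovász and Vempala, 2007, Sec. 5).

**(F4)** Every isotropic log-concave distribution is a weak limit of regular isotropic ones (Bizeul et al., 2026, Sec. 2).

**Lemma 7.** *Let $\phi$ be positive, continuously differentiable and log-concave on an open interval $J\supset[a,b]$, where $a<b$. Suppose that $\int_J\phi\le M$, and that the integral of $\phi$ over each component of $J\setminus[a,b]$ is at least $m>0$. Then, for $s,s'\in[a,b]$,*
$$\phi(s')\ge\frac mM\phi(s),\qquad\phi(s)\le\frac{M^2}{m(b-a)},\qquad|\phi'(s)|\le\frac{\phi(s)^2}m.$$

*Proof.* Extend $\phi$ by zero outside $J$. For $y>0$, the ratio $\phi(s+y)/\phi(s)$ is nonincreasing in $s\in J$. So the hazard rate $\phi(s)/\int_s^\infty\phi$ is nondecreasing, which gives the first inequality for $s'\ge s$. Reflection gives it for $s'\le s$. Integrating it over $s'\in[a,b]$ gives the second inequality.

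If $\phi'(s)<0$, then $\phi(s+y)\le\phi(s)e^{y\phi'(s)/\phi(s)}$, and hence $m\le\int_s^\infty\phi\le\phi(s)^2/|\phi'(s)|$. The case $\phi'(s)>0$ is symmetric. ∎

Now let $\mu$ be regular, and write points as $(s,\mathbf z)\in\mathbb R\times\mathbb R^{\nu-1}$. Let $f=e^{-W}$ be the density of the first coordinate, so that $W$ is convex by (F3). Let $\mu_s$ be the distribution with density $e^{-U(s,\cdot)}/f(s)$. It is regular. We denote its expectation by $E_s$ and its mean by $\mathbf b(s)$. If $\nu=1$, all terms involving $\mathbf z$ are omitted.

The next lemma follows the variational approach of Ball et al. (2003) to Prékopa's theorem.

**Lemma 8.** *For $g\in C_c^\infty(\mathbb R^\nu)$,*
$$\Big|\frac d{ds}E_sg\Big|^2\le\Big(1+|\mathbf b'(s)|^2+C_P(\mu_s)W''(s)\Big)\,E_s|\nabla g|^2.$$

*Proof.* Fix $s$ and put $S=\partial_sU-W'(s)$. Regularity permits differentiation under the integral sign, which gives
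$$E_sS=0,\qquad W''=E_s\partial_s^2U-E_sS^2,$$
$$\frac d{ds}E_sg=E_s\partial_sg-E_s[gS],\qquad\mathbf b'=-E_s[\mathbf zS].$$

Let $\mathcal L$ be the operator in (F2) for $\mu_s$, and let $v\in C_c^\infty(\mathbb R^{\nu-1})$. We evaluate the nonnegative quadratic form $\nabla^2U$ at $(1,-\nabla v)$, integrate, and use (F2):
$$\begin{aligned}0&\le E_s\partial_s^2U-2E_s\langle\nabla_{\mathbf z}S,\nabla v\rangle+E_s\langle\nabla^2_{\mathbf z}U\,\nabla v,\nabla v\rangle\\&=W''+E_s(S-\mathcal Lv)^2-E_s\|\nabla^2v\|_F^2.\end{aligned}$$

Choose $v_j$ with $\mathcal Lv_j\to S$ in $L^2(\mu_s)$. Then $\limsup_jE_s\|\nabla^2v_j\|_F^2\le W''$, and $E_s\nabla v_j=E_s[\mathbf z\,\mathcal Lv_j]\to-\mathbf b'$. The Poincaré inequality for each partial derivative of $v_j$ yields
$$\limsup_jE_s|\nabla v_j|^2\le|\mathbf b'|^2+C_P(\mu_s)W''.$$
Finally, $\frac d{ds}E_sg=\lim_jE_s\langle\nabla g,(1,-\nabla v_j)\rangle$. The Cauchy–Schwarz inequality completes the proof. ∎

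**Proposition 9.** *Let $\mathbf Y$ be regular and isotropic, let $\boldsymbol\theta\ne\mathbf 0$, and let $t$ be the $x$-quantile of $\langle\boldsymbol\theta,\mathbf Y\rangle$, where $x\in(0,1)$. For all $g\in C_c^\infty(\mathbb R^\nu)$,*
$$\big|E[g(\mathbf Y)\mid\langle\boldsymbol\theta,\mathbf Y\rangle=t]-Eg(\mathbf Y)\big|^2\le CK\omega(x)\,E|\nabla g(\mathbf Y)|^2.$$

*Proof.* After rescaling $\boldsymbol\theta$ and applying an orthogonal map, we may condition on $Y_1=t$ and assume $u:=P(Y_1>t)\le1/2$. Write $\mathbf Y=(Y_1,\mathbf Z)$ and $L=\log(e/u)$, so that $\omega(x)=L^2/u$.

Choose $t_-<t<t_+$ such that each of $(t_-,t)$, $I=[t,t_+]$ and $(t_+,\infty)$ has probability $u/2$ under $f$. Put $J=(t_-,\infty)$ and $h=t_+-t$.

*Step 1: the marginal density.* Apply Lemma 7 to $f$ with $M=3u/2$ and $m=u/2$. The average of $f$ over $I$ is $u/(2h)$, so on $I$
$$\frac u{6h}\le f\le\frac{3u}{2h},\qquad|W'|\le\frac3h,\qquad\text{and therefore}\qquad\int_IW''\le\frac6h.\tag{3}$$

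We also need $h\le C$. By Chebyshev's inequality, the interquartile interval of $Y_1$ lies in $[-2,2]$. Thus $f\ge1/8$ somewhere in it. Lemma 7, applied on $\mathbb R$ with $M=1$ and $m=1/4$, gives $f\ge1/32$ at the median. The hazard rate of $f$ is therefore at least $1/16$ on $I$. Its integral over $I$ is $\log2$, so $h\le16\log2$.

*Step 2: moments of the sections.* We claim that
$$\|\operatorname{Cov}\mu_s\|_{op}\le CL^2,\qquad|\mathbf b'(s)|\le CL/h,\qquad s\in I.\tag{4}$$
Fix a unit vector $\mathbf e\in\mathbb R^{\nu-1}$ and put $\zeta=\langle\mathbf e,\mathbf Z\rangle/L$. For every event $H$ with $P(H)\ge u/2$, Hölder's inequality and (F3) give
$$E[\zeta^2\mid H]\le(E|\zeta|^{2L})^{1/L}(2/u)^{1/L}\le C_0,\tag{5}$$
with a universal $C_0$.

Let $w(y)=\log(1+e^y)$. It is increasing, and it is log-concave as the integral of the logistic distribution function. Moreover,
$$0<w(y)\le1+|y|,\qquad y=w(y)-w(-y),\qquad y^2\le w(y)^2+w(-y)^2.\tag{6}$$
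By (F3), each of the four functions
$$\phi(s)=f(s)\,E_s[w(\pm\zeta)^j],\qquad j\in\{1,2\},$$
is log-concave. By (5) and (6), $\int_J\phi\le Cu$.

Conditionally on $Y_1$ lying in either component of $J\setminus I$, (5) shows that $|\zeta|\le\sqrt{2C_0}$ with probability at least $1/2$. So the integral of $\phi$ over either component is at least $(u/4)\,w(-\sqrt{2C_0})^j\ge cu$. Lemma 7 now gives $\phi\le Cu/h$ and $|\phi'|\le Cu/h^2$ on $I$.

Together with (3), this gives $\phi/f\le C$ and $|(\phi/f)'|\le C/h$ on $I$. By (6), $E_s\zeta^2\le C$ and $|\frac d{ds}E_s\zeta|\le C/h$. As $\mathbf e$ was arbitrary, (4) follows.

*Step 3: from the section to the whole space.* The quantity $E[g\mid Y_1\in I]$ is an average of $E_sg$ over $s\in I$. By Lemma 8 and the Cauchy–Schwarz inequality,
$$\big|E_tg-E[g\mid Y_1\in I]\big|^2\le\Big(\int_I\Big|\frac d{ds}E_sg\Big|\,ds\Big)^2\le E|\nabla g|^2\int_I\frac{1+|\mathbf b'|^2+C_P(\mu_s)W''}{f}\,ds.$$
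By (F1), (3), (4) and $h\le C$, the last integral is at most
$$\frac{6h}u\Big(h+\frac{CL^2}h+\frac{CKL^2}h\Big)\le\frac{CKL^2}u.$$
Finally, $|E[g\mid Y_1\in I]-Eg|^2\le(2/u)\operatorname{Var}g\le(2K/u)E|\nabla g|^2$. The two bounds give the assertion. ∎

## B The Power of Quadratic Form Tests

Put $x=\log(1/\alpha)>1$. For a positive semidefinite matrix $\mathbf M$, let
$$\tau(\mathbf M)=\sqrt x\,\|\mathbf M\|_F+x\,\|\mathbf M\|_{op}.$$
The following estimate is of a standard type. We prove it because we need constants that do not depend on $\alpha$.

**Lemma 10.** *Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf M)$ with $\mathbf M\ne\mathbf 0$, and let $b_\alpha$ be the $(1-\alpha)$-quantile of $|\boldsymbol\xi|^2$. If $|\mathbf v|^2\ge64\tau(\mathbf M)$, then $P(|\boldsymbol\xi+\mathbf v|^2>b_\alpha)\ge1-\alpha$. Conversely, if this probability is at least $1/2$, then $|\mathbf v|^2\ge c\,\tau(\mathbf M)$.*

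*Proof.* Normalize $\|\mathbf M\|_F=1$. Put $\lambda=\|\mathbf M\|_{op}\le1$, $\tau=\tau(\mathbf M)$, $Q=|\boldsymbol\xi|^2-\operatorname{tr}\mathbf M$ and $b=b_\alpha-\operatorname{tr}\mathbf M$. Then $\operatorname{Var}Q=2$, and the event of interest is $Q+2\langle\boldsymbol\xi,\mathbf v\rangle+|\mathbf v|^2>b$.

Lemma 1 of Laurent and Massart (2000) states that
$$P(Q\ge2\sqrt y+2\lambda y)\le e^{-y},\qquad P(Q\le-2\sqrt y)\le e^{-y},\qquad y>0.$$
Thus $b\le2\tau$ and $P(Q\le-2\sqrt{2x})\le\alpha^2$. If $|\mathbf v|^2\ge64\tau$, then also
$$P(2\langle\boldsymbol\xi,\mathbf v\rangle\le-|\mathbf v|^2/2)\le e^{-|\mathbf v|^2/(32\lambda)}\le\alpha^2.$$
Since $32\tau-2\sqrt{2x}>2\tau$ and $2\alpha^2\le\alpha$, the first claim follows.

Now let the probability be at least $1/2$. The inequality of Carbery and Wright (2001, Thm. 8), for quadratic polynomials in Gaussian variables, gives $P(|Q-b|\le\epsilon)\le C\sqrt\epsilon$. Fix a universal $\epsilon$ for which this is at most $1/8$. By Markov's inequality,
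$$\tfrac12\le\alpha+\tfrac18+(2|\mathbf v|+|\mathbf v|^2)/\epsilon,$$
so $|\mathbf v|\ge c$. Chebyshev's inequality then gives $b\le|\mathbf v|^2+\sqrt{2(2+4|\mathbf v|^2)}\le C|\mathbf v|^2$. It therefore suffices to show that $b\ge c\tau-C$.

For $x\le3$ this follows from $b\ge-2$ and $\tau\le5$. Let $x>3$. Write $Q=\lambda(Z^2-1)+Q'$, with $Z$ standard normal and independent of $Q'$. We have $P(Q'>-2)\ge1/2$, and $P(Z^2>cx)>2e^{-x}$ for a small universal $c$. Hence $b\ge c\lambda x-3$.

Put $t=\sqrt{x/12}$. If $\lambda t>1/8$, then $\tau\le C\lambda x$ and we are done. Otherwise, use the bounds
$$s^2\le\log Ee^{sQ}\le\frac{s^2}{1-2s\lambda},\qquad0\le s<\frac1{2\lambda},$$
at $s=t$ and $s=2t$. The Paley–Zygmund inequality gives
$$P\big(e^{tQ}>\tfrac12e^{t^2}\big)\ge\tfrac14e^{-6t^2}=\tfrac14e^{-x/2}>\alpha.$$
So $b\ge t-(\log2)/t\ge t-2$. Averaging the two lower bounds for $b$ completes the proof. ∎

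## C Proofs

### Proof of Theorem 3

The case $n=1$ holds with $\mathbf G=\mathbf J_d$, so let $n\ge2$. Write $X_{j\ell}=EX_{j\ell}+\langle\boldsymbol\theta_\ell,\mathbf Y_j\rangle$, where the $\mathbf Y_j$ are i.i.d. with an isotropic log-concave distribution $\mu$ on $\mathbb R^\nu$ and $\nu=\operatorname{rank}\mathbf V_1$. Then $\langle\boldsymbol\theta_\ell,\boldsymbol\theta_m\rangle=(\mathbf V_1)_{\ell m}$.

We may assume that $\mu$ is regular. Indeed, the approximations in (F4) have the same second moments as $\mu$, so they can be coupled to converge in $L^2$. Order statistics are Lipschitz functions, so their covariance matrices converge. The corresponding matrices $\mathbf G$ are bounded and have a convergent subsequence.

*Step 1: construction of $\mathbf G$.* We work on $(\mathbb R^{n\nu},\mu^{\otimes n})$, which is regular and has Poincaré constant at most $K$. For $\eta\in L^2$ with mean zero, put
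$$\|\eta\|_{-1}=\sup\big\{E[\eta g]:g\in C_c^\infty(\mathbb R^{n\nu}),\ E|\nabla g|^2\le1\big\}.$$
This is finite by the Poincaré inequality. By the Riesz representation theorem, it comes from an inner product $\langle\cdot,\cdot\rangle_{-1}$.

Every Lipschitz function $\Psi$ with $E\nabla\Psi=\mathbf 0$ satisfies
$$\operatorname{Var}\Psi\le\sum_{i=1}^{n\nu}\|\partial_i\Psi\|_{-1}^2\tag{7}$$
(Barthe and Klartag, 2020, Prop. 10). Their argument applies to our class of test functions: by (F2),
$$E[\Psi\mathcal Lv]=\sum_iE[\partial_i\Psi\,\partial_iv]\le\Big(\sum_i\|\partial_i\Psi\|_{-1}^2\Big)^{1/2}\big(E(\mathcal Lv)^2\big)^{1/2},$$
and we let $\mathcal Lv\to\Psi-E\Psi$.

For $\mathbf a\in\mathbb R^d$, take $\Psi=\mathbf a'(\hat{\mathbf q}-\bar{\mathbf X})$. Its gradient with respect to $\mathbf Y_j$ is almost everywhere
$$\frac1n\sum_\ell a_\ell\,\eta_{j\ell}\,\boldsymbol\theta_\ell,\qquad\eta_{j\ell}=n\mathbf 1\{X_{j\ell}=\hat q_\ell\}-1.$$
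By exchangeability, $E\eta_{j\ell}=0$, and the Gram matrix $\mathbf G^\circ=(\langle\eta_{j\ell},\eta_{jm}\rangle_{-1})_{\ell,m}$ does not depend on $j$. Expanding (7) gives
$$n\operatorname{Var}\Psi\le\sum_{\ell,m}a_\ell a_m\langle\boldsymbol\theta_\ell,\boldsymbol\theta_m\rangle G^\circ_{\ell m}=\mathbf a'(\mathbf V_1\circ\mathbf G^\circ)\mathbf a.$$
Since $n\operatorname{Cov}(\bar{\mathbf X})=\mathbf V_1$, the covariance inequality holds with $\mathbf G=2\mathbf J_d+2\mathbf G^\circ$. It remains to prove
$$\|\eta_{1\ell}\|_{-1}^2\le CK\omega(u),\qquad u=\frac{\min\{r,n+1-r\}}{n+1}.\tag{8}$$

*Step 2: conditioning on the other observations.* Let $F$ be the distribution function of $X_{1\ell}$. Let $U_-$ and $U_+$ be the $(r-1)$-th and $r$-th smallest of $F(X_{2\ell}),\dots,F(X_{n\ell})$, with $U_-=0$ if $r=1$ and $U_+=1$ if $r=n$. Almost surely, $X_{1\ell}=\hat q_\ell$ if and only if $U_-<F(X_{1\ell})<U_+$. The spacing $D=U_+-U_-$ has the $\mathrm{Beta}(1,n-1)$ distribution, so $E[nD]=1$ and $E(nD)^2\le2$.

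Let $g\in C_c^\infty$ satisfy $E|\nabla g|^2\le1$, and let $E_1$ denote integration over $\mathbf Y_1$ alone. Then
$$E[\eta_{1\ell}g]=E\Big[n\int_{U_-}^{U_+}\big(E_1[g\mid F(X_{1\ell})=y]-E_1g\big)\,dy\Big]+E[(nD-1)g].$$
The second term is at most $(\operatorname{Var}(nD)\operatorname{Var}g)^{1/2}\le\sqrt K$. In the first term, Proposition 9 bounds the integrand by $(CK\omega(y)E_1|\nabla g|^2)^{1/2}$. The Cauchy–Schwarz inequality gives
$$\|\eta_{1\ell}\|_{-1}^2\le2K+CK\,E\Big(n\int_{U_-}^{U_+}\sqrt{\omega(y)}\,dy\Big)^2.\tag{9}$$

*Step 3: the remaining expectation.* The function $y^{-1}\log^2(e/y)$ decreases on $(0,1]$, and $\log(e/y)\le4(u/y)^{1/4}\log(e/u)$ for $y\le u$. Hence
$$\sqrt{\omega(y)}\le4\sqrt{\omega(u)}\Big(1+\Big(\frac uy\Big)^{3/4}+\Big(\frac u{1-y}\Big)^{3/4}\Big),\qquad0<y<1.$$
The average of $y^{-3/4}$ over $[U_-,U_+]$ is at most its average over $[0,U_+]$, which is $4U_+^{-3/4}$. The term in $1-y$ is symmetric. So the expectation in (9) is at most
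$$C\omega(u)\,E\Big[(nD)^2\Big(1+\Big(\frac u{U_+}\Big)^{3/2}+\Big(\frac u{1-U_-}\Big)^{3/2}\Big)\Big].\tag{10}$$

The vector $(U_-,D,1-U_+)$ is Dirichlet with parameters $(r-1,1,n-r)$, where a zero parameter means a zero coordinate. Reweighting by $D^2/ED^2$ changes the parameters to $(r-1,3,n-r)$. Under the reweighted distribution,
$$\tilde EU_+^{-2}=\frac{n(n+1)}{r(r+1)}\le u^{-2},\qquad\tilde E(1-U_-)^{-2}=\frac{n(n+1)}{(n-r+1)(n-r+2)}\le u^{-2}.$$
By Jensen's inequality, the expectation in (10) is at most $3E(nD)^2\le6$. This proves (8). ∎

### Proof of Corollary 4

Apply Theorem 3 to group $i$ with $r=\lceil n_ip\rceil$. Variances are lower semicontinuous under weak convergence, by Fatou's lemma for the difference of two independent copies. Passing to a subsequence along which the matrices $\mathbf G$ converge, we get
$$\boldsymbol\Sigma^{(i)}\preceq\kappa_i^{-1}\mathbf V_i\circ\mathbf G_i,\qquad\mathbf G_i\succeq\mathbf 0,\qquad\max_\ell(\mathbf G_i)_{\ell\ell}\le C\omega(p).$$

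For positive semidefinite $\mathbf M$ and $\mathbf G$, we have $\|\mathbf M\circ\mathbf G\|\le\|\mathbf M\|\max_\ell G_{\ell\ell}$. For the Frobenius norm this follows from $|G_{\ell m}|\le\max_\ell G_{\ell\ell}$. For the operator norm it follows from the Schur product theorem, which gives $\mathbf M\circ\mathbf G\preceq\|\mathbf M\|_{op}\,\mathbf I\circ\mathbf G$. Since $\mathbf D(\mathbf M\circ\mathbf G)\mathbf D=(\mathbf{DMD})\circ\mathbf G$ for diagonal $\mathbf D$, (2) follows block by block.

For the last claim, take $k=1$, $p=1/2$ and $\mathbf D=\operatorname{diag}(2f_{1\ell}(q_{1\ell}))$. Then $\mathbf D\boldsymbol\Sigma\mathbf D=\mathbf B$ by (1), and $\|\mathbf{DVD}\|\le4\|\mathbf R\|$ by the density bound in (F3). ∎

### Proof of Theorem 5

Put $\mathbf A=\mathbf A(\mathbf V)$ and $\tilde{\mathbf A}=\mathbf A(\boldsymbol\Sigma)$, and let $\mathbf A_0$ be the diagonal part of $\mathbf A$.

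*Step 1: comparison of the weights.* For the MATS, the weighted least squares identity reads
$$\mathbf y'\mathbf A(\boldsymbol\Gamma)\mathbf y=\min_{\mathbf T\mathbf z=\mathbf 0}(\mathbf y-\mathbf z)'\boldsymbol\Gamma_0^{-1}(\mathbf y-\mathbf z).\tag{11}$$
For the ATS it holds with $\mathbf I$ in place of $\boldsymbol\Gamma_0$. The density bound in (F3) and Corollary 4 for single endpoints give $p(1-p)\mathbf V_0\preceq\boldsymbol\Sigma_0\preceq C_p\mathbf V_0$. Hence
$$c_p\mathbf A\preceq\tilde{\mathbf A}\preceq C_p\mathbf A.\tag{12}$$
For the ATS we simply have $\tilde{\mathbf A}=\mathbf A$.

*Step 2: reduction to diagonal weights.* As $\mathbf T=\mathbf T_0\otimes\mathbf I_d$, the form (11) is a sum of $d$ forms on $\mathbb R^k$, one for each endpoint. A positive semidefinite $k\times k$ matrix is at most $k$ times its diagonal part.

In the one-way layout, each of these forms equals $\sum_{i<j}w_iw_j(y_i-y_j)^2/\sum_iw_i$ for some $w_i>0$. Since $(y_i-y_j)^2\le2y_i^2+2y_j^2$, it is at most twice its diagonal part. In all cases, therefore, $\mathbf A\preceq\gamma\mathbf A_0$.

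The same structure shows that the $d\times d$ blocks of $\mathbf A$ are diagonal. So $\mathbf V^{1/2}\mathbf A_0\mathbf V^{1/2}$ is the block-diagonal part of $\mathbf V^{1/2}\mathbf A\mathbf V^{1/2}$. Passing to the block-diagonal part increases neither norm. Together with (12), this gives
$$\begin{aligned}\tau(\mathbf V^{1/2}\mathbf A\mathbf V^{1/2})&\ge\tau(\mathbf V^{1/2}\mathbf A_0\mathbf V^{1/2}),\\\tau(\boldsymbol\Sigma^{1/2}\tilde{\mathbf A}\boldsymbol\Sigma^{1/2})&\le C_p\gamma\,\tau(\boldsymbol\Sigma^{1/2}\mathbf A_0\boldsymbol\Sigma^{1/2}).\end{aligned}\tag{13}$$
The matrices on the left are non-zero, because $\operatorname{tr}(\mathbf A(\boldsymbol\Gamma)\boldsymbol\Gamma)=\operatorname{tr}(\mathbf A(\boldsymbol\Gamma)\boldsymbol\Gamma_0)>0$.

*Step 3: the sample sizes.* For positive semidefinite $\mathbf M_1$ and $\mathbf M_2$, the matrices $\mathbf M_1^{1/2}\mathbf M_2\mathbf M_1^{1/2}$ and $\mathbf M_2^{1/2}\mathbf M_1\mathbf M_2^{1/2}$ have the same eigenvalues. Lemma 10 with $\boldsymbol\xi=\mathbf A(\boldsymbol\Gamma)^{1/2}\mathbf Z$ and $\mathbf v=\sqrt N\mathbf A(\boldsymbol\Gamma)^{1/2}\boldsymbol\delta$ therefore gives
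$$c\le\frac{N_{\boldsymbol\Gamma}\;\boldsymbol\delta'\mathbf A(\boldsymbol\Gamma)\boldsymbol\delta}{\tau(\boldsymbol\Gamma^{1/2}\mathbf A(\boldsymbol\Gamma)\boldsymbol\Gamma^{1/2})}\le64.$$
Combining this with (12) and (13), and writing $\mathbf D=\mathbf A_0^{1/2}$, we obtain
$$\operatorname{eff}\ge\frac{c_p}\gamma\cdot\frac{\tau(\mathbf D\mathbf V\mathbf D)}{\tau(\mathbf D\boldsymbol\Sigma\mathbf D)}.\tag{14}$$
For the ATS the constant in (14) is universal. By (2), the last ratio is at least $c/\omega(p)$. ∎

### Proof of Theorem 6

i) The derivation of (14) used only log-concavity of the margins. Let $\mathbf M_i$ and $\tilde{\mathbf M}_i$ be the $d\times d$ diagonal blocks of $\mathbf M=\mathbf{DVD}$ and $\tilde{\mathbf M}=\mathbf D\boldsymbol\Sigma\mathbf D$. From $\boldsymbol\Sigma_0\preceq C_p\mathbf V_0$ we get
$$\|\tilde{\mathbf M}_i\|_{op}\le\|\tilde{\mathbf M}_i\|_F\le\operatorname{tr}\tilde{\mathbf M}_i\le C_p\operatorname{tr}\mathbf M_i\le C_p\min\big\{\sqrt d\,\|\mathbf M_i\|_F,\ d\,\|\mathbf M_i\|_{op}\big\}.$$
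Thus $\tau(\tilde{\mathbf M})\le C_pd\,\tau(\mathbf M)$. Moreover, $\tau(\tilde{\mathbf M})\le2x\|\tilde{\mathbf M}\|_F\le C_p\sqrt{xd}\,\tau(\mathbf M)$, where $x=\log(1/\alpha)$. Inserting the smaller bound into (14) proves the claim.

ii) Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix a smooth function $\chi$ supported in $[-1,1]$ with $\int\chi=0$, $\chi(0)>0$ and $|\chi'|\le\varphi(1)/2$. For $s\in[-1,1]$, put
$$f_s(y)=\varphi(y)+s\chi'(y/\varepsilon).$$
This is a density between $\varphi/2$ and $3\varphi/2$. Its distribution function is $\Phi(y)+s\varepsilon\chi(y/\varepsilon)$, and its mean is zero because $\int\chi=0$.

Let $S$ be uniform on $[-1,1]$. Given $S=s$, let $X_1,\dots,X_d$ be i.i.d. with density $f_s$, and let $\mathbb P$ be the resulting distribution of $\mathbf X$. Its margins are standard normal and uncorrelated. The signs have common correlation $\varrho=4\varepsilon^2\chi(0)^2/3$. Hence $\mathbf B=(1-\varrho)\mathbf I_d+\varrho\mathbf J_d$ and $\|\mathbf B\|_{op}\ge\varrho d$.

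Comparison with $\varphi$ shows that $f_s$, and hence its $d$-fold product, has Poincaré constant at most $3$. Write $E_s$ for the expectation given $S=s$. For $g\in C_c^\infty$, integration by parts gives
$$\frac d{ds}E_sg=-\sum_{\ell=1}^dE_s\Big[\partial_\ell g(\mathbf X)\,\frac{\varepsilon\chi(X_\ell/\varepsilon)}{f_s(X_\ell)}\Big].$$
By the Cauchy–Schwarz inequality, its square is at most
$$d\varepsilon^2\int\frac{\chi(y/\varepsilon)^2}{f_s(y)}\,dy\cdot E_s|\nabla g|^2\le Cd\varepsilon^3E_s|\nabla g|^2.$$
We decompose the variance by conditioning on $S$ and apply the Poincaré inequality on $[-1,1]$. This yields $C_P(\mathbb P)\le3+Cd\varepsilon^3$.

In the balanced two-sample problem, $\mathbf V=2\mathbf I_{2d}$ and $\boldsymbol\Sigma=\pi\,\mathbf I_2\otimes\mathbf B$. Both have constant diagonals, so the ATS and the MATS have the same limiting power. Furthermore, $\mathbf{TVT}=2\mathbf P_2\otimes\mathbf I_d$ and $\mathbf T\boldsymbol\Sigma\mathbf T=\pi\mathbf P_2\otimes\mathbf B$. Lemma 10 gives
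$$\operatorname{eff}\le C\,\frac{\tau(\mathbf I_d)}{\tau(\mathbf B)}\le C\,\frac{\sqrt{xd}+x}{x\varrho d}\le\frac C{\varepsilon^2m(d,\alpha)}.\qquad∎$$
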